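\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{proposition}[claim]{Proposition}
\newtheorem{theorem}{Theorem}

\def\E{{\mathbb E}}
\def\prob{{\mathbb P}}
\def\ind{{\mathbb I}}
\def\eps{\varepsilon}
\def\cH{{\cal H}}
\def\cT{{\cal T}}
\def\cG{{\cal G}}
\def\cE{{\cal E}}
\def\mmse{{\sf mmse}}
\def\Loop{{\sf Loop}}
\def\Deg{{\sf Deg}}
\def\Tw{{\sf Tw}}
\def\CT{{\sf CT}}
\def\X{{\sf X}}
\def\Ent{{\sf H}}
\def\oF{\overline{F}}
\def\ov{\overline{v}}
\def\ok{\overline{k}}
\def\Zv{Z_{\rm v}}
\def\Ze{Z_{\rm e}}
\def\de{{\rm d}}
\def\comp{{\rm comp}}

\title{The Cost of Finding One Community Below the Local Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of about $\kappa N$ vertices with increased connectivity is hidden in a sparse random graph on $N$ vertices. Montanari showed that, for small $\kappa$ and large degrees, local algorithms find this set when a signal-to-noise ratio $\lambda$ exceeds $1/e$ and fail below that value, although exhaustive search succeeds for every $\lambda>0$. In his cavity analysis, belief propagation is stopped by a free energy barrier of height $N\Delta\Psi$. We ask how much it costs to cross this barrier.

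For estimators that are polynomials in the adjacency matrix we obtain exact answers, for every $\lambda<1/e$, as $\kappa\to0$. $(i)$ The number of independent loops that the monomials must contain is $2e\,N\Delta\Psi$. With slightly fewer loops, no polynomial of any degree does appreciably better than a constant. With slightly more, almost all of the community is recovered. $(ii)$ The same all-or-nothing transition takes place in the degree, at a critical value that we compute in closed form.

The optimal number of loops is also achieved by an algorithm, which runs in time $(1/\kappa)^{O(N\Delta\Psi)}$. At $\lambda=(1-\eps)/e$ the exponent is of order $\eps^{3/2}\kappa^2N$, while the critical degree is of order $\eps^{1/2}\kappa^2N$. We prove that the power $3/2$ cannot be improved when complexity is measured by treewidth.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

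Let $S$ be a random subset of $[N]$ of density $\kappa$. Join two vertices with probability $a/N$ if both are in $S$, and with probability $b/N<a/N$ otherwise. The task is to estimate $S$ from the resulting graph. Its difficulty is governed by
\begin{align*}
\lambda\approx\frac{\kappa^2(a-b)^2}{b}=\frac{(\deg_{\rm in}-\deg_{\rm out})^2}{\deg_{\rm out}}\, .
\end{align*}
Montanari \cite{Mon15} analyzed two kinds of algorithms, in the limit $N\to\infty$, then $b\to\infty$, then $\kappa\to0$. Local algorithms, which see only a tree-like neighborhood of each vertex, have their threshold at $\lambda=1/e$. Exhaustive search over all sets of size $\kappa N$ works for every $\lambda>0$. He left open what can be done between these two extremes when $\lambda<1/e$.

The same paper describes this regime through the cavity method. The free energy $\Psi$, as a function of the accuracy of the estimate, has a local minimum at which belief propagation stops. A barrier separates this minimum from the one that corresponds to accurate recovery. Barriers of this type are the standard explanation of hardness in inference problems. However, the explanation normally uses only their existence. One would like to know whether the \emph{height} of the barrier measures a computational resource.

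Polynomial estimators \cite{SW22} provide a setting in which to pose this question. Sohn and Wein \cite{SW25} proved that, for $\lambda<1/e$, polynomials fail if their degree is below a small multiple of $\kappa^2N$. They noted, for the Gaussian version of the model, that it was open whether polynomials of comparable degree succeed. For spiked Gaussian matrices with a fixed bounded prior, Fu, Jones, Sohn and Wein \cite{FJSW26} recently showed that, at generic signal strengths, degree $o(N)$ does not improve on message passing, while degree $O(N)$ approaches the Bayes error. These results concern the order of magnitude of the degree. They do not say whether there is a phase transition inside the hard phase, where it is located, or how it relates to the barrier.

\subsection{Rigorous contributions}

A monomial in the entries of the adjacency matrix is a graph $H$ on $[N]$. Its degree is its number of edges. Its number of \emph{loops} is the number of edges that must be deleted to leave a forest. Loops measure how far an estimator goes beyond the tree-like computations of local algorithms.

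Fix $\lambda<1/e$, and let $\mu_-<1<\mu_+$ be the two solutions of $\mu=\lambda e^{\mu}$. As $\kappa\to0$, these are the stable and the unstable fixed point of the cavity recursion, and the barrier between them is
\begin{align*}
\Delta\Psi\approx\frac{\kappa^2}{4\lambda}\,(\mu_+-\mu_-)(\mu_++\mu_--2)\, .
\end{align*}
We prove the following, in the same limit.
\begin{itemize}
\item There is a sharp transition in the number of loops, at
\begin{align}
R_*\approx 2e\, N\Delta\Psi\, .\label{eq:Headline}
\end{align}
Polynomials with at most $(1-\eta)R_*$ loops have asymptotically trivial mean square error, whatever their degree. A polynomial with $(1+\eta)R_*$ loops recovers all but a fraction $O(\kappa)$ of the community (Theorem \ref{thm:Main}.$(a)$).
\item There is an equally sharp transition in the degree, at an explicit value $D_*$ (Theorem \ref{thm:Main}.$(b)$).
\item The community can be found in time $(1/\kappa)^{(4+\eta)R_*}$ (Theorem \ref{thm:Algo}).
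\item At $\lambda=(1-\eps)/e$, the treewidth that the monomials need is of order $\eps^{3/2}\kappa^2N$. This is the order of $R_*$ and of the exponent of our algorithm (Theorem \ref{thm:Width}).
\end{itemize}
These results hold for graphs of bounded average degree, in the asymptotics of \cite{Mon15}. They hold as well for dense graphs, and for communities of any size between $\sqrt{N}\log N$ and a small multiple of $N$. To our knowledge, no critical degree of polynomial size was previously known with its leading constant inside the hard phase of a planted subgraph or submatrix problem.

The negative statements concern polynomial estimators. They do not exclude all polynomial time algorithms, and that question remains open. Most of our work goes into the positive statements, which require a new construction.

\subsection{Paper outline}

Section \ref{sec:Model} defines the model and the classes of estimators. Section \ref{sec:Barrier} computes the barrier and explains informally where Eq.~(\ref{eq:Headline}) comes from. Section \ref{sec:Rigorous} states the theorems, and Section \ref{sec:Related} compares them with earlier work. The appendices contain the proofs.

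\subsubsection*{Notations}

We write $[n]=\{1,\dots,n\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. A graph $H$ has $v(H)$ vertices, $m(H)$ edges and $\comp(H)$ connected components. Its \emph{excess} is $k(H)=m(H)-v(H)$, so that it has $k(H)+\comp(H)$ loops. For a random variable $U$, $\|U\|^2=\E\,U^2$. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $N,a,b,\kappa$, except through $\lambda$.

\section{Model definition}\label{sec:Model}

Let $x_1,\dots,x_N$ be independent Bernoulli$(\kappa)$ variables and $S=\{i:x_i=1\}$. Given $x$, the edge indicators $G_{ij}$ are independent, with mean $a/N$ if $x_ix_j=1$ and mean $b/N$ otherwise. Define
\begin{align}
Y_{ij}=\frac{NG_{ij}-b}{a-b}\, ,\qquad L=\frac{b(N-b)}{(a-b)^2}\, ,\qquad \lambda=\frac{\kappa^2N}{(1-\kappa)L}\, .\label{eq:Params}
\end{align}
Up to a factor $1-b/N$, this $\lambda$ is the signal-to-noise ratio of \cite{Mon15}. The number $L\approx\kappa^2N/\lambda$ is the unit in which we measure complexity.

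We fix $\lambda\in(0,1/e)$ and assume
\begin{align}
b<a\le \min(2b,N)\, ,\qquad \kappa\le\kappa_0\, ,\qquad L\ge C_0\log(1/\kappa)\, ,\label{eq:Regime}
\end{align}
for a small constant $\kappa_0$ and a large constant $C_0$. For instance, if $\kappa\le \kappa_0$ and $b\ge\lambda/\kappa^2$ are fixed, then (\ref{eq:Regime}) holds for all large $N$. The parameters are also allowed to depend on $N$. Under (\ref{eq:Regime}) we can write $Y_{ij}=x_ix_j+\xi_{ij}$, where the $\xi_{ij}$ are independent and centered given $x$, and
\begin{align}
\E\{\xi_{ij}^2|x\}=L\;\;\mbox{ if }x_ix_j=0\, ,\qquad \E\{\xi_{ij}^2|x\}\le 2L\;\;\mbox{ if }x_ix_j=1\, .\label{eq:Noise}
\end{align}

For a graph $H$ with vertices in $[N]$, let $Y^H=\prod_{(i,j)\in H}Y_{ij}$. We denote by $\Loop(R)$, $\Deg(D)$ and $\Tw(w)$ the families of such graphs with, respectively, at most $R$ loops, at most $D$ edges, and treewidth at most $w$. All three are closed under taking subgraphs. Hence the span of their monomials is the same in the variables $Y_{ij}$ as in the variables $G_{ij}$. By symmetry it is enough to estimate $x_1$, and for a family $\cH$ we set
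\begin{align}
\mmse(\cH)=\frac1\kappa\,\inf\Big\{\|f-x_1\|^2:\; f\in{\rm span}(Y^H:H\in\cH)\Big\}\, .
\end{align}
The constant estimator $f=\kappa$ gives the value $1-\kappa$. At the other end, if $\mmse(\cH)\le C\kappa$, then thresholding the estimates at $1/2$ misclassifies on average at most $4C\kappa\,\E|S|$ vertices.

\section{The barrier of the cavity method}\label{sec:Barrier}

\subsection{Small-community asymptotics}

For $z\in(0,1/e)$, let $\mu_-(z)<1<\mu_+(z)$ solve $\mu=ze^\mu$, and define
\begin{align}
y(z)=\mu_+-\mu_-\, ,\qquad \Gamma(z)=\frac12(\mu_+-\mu_-)(\mu_++\mu_--2)\, .
\end{align}
Recall that $\mu_-(z)=\sum_{v\ge1}v^{v-1}z^v/v!$ is the generating function of rooted trees. Since $\mu_+/\mu_-=e^y$, everything can be expressed through $t=y/2$ and $g=t\coth t$:
\begin{align}
\mu_\pm=g\pm t\, ,\qquad z=\frac{t}{\sinh t}\,e^{-g}\, ,\qquad \Gamma=y\,(g-1)\, .\label{eq:Param}
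\end{align}
As $z$ decreases from $1/e$ to $0$, both $t$ and $\Gamma/y$ increase from $0$ to $\infty$.

At large degree, the free energy per vertex derived in \cite[Section 3.2]{Mon15} is
\begin{align*}
\Psi(\mu)=\frac{\lambda(1-\kappa)}4+\frac{\kappa^2\mu^2}{4\lambda(1-\kappa)}-\E\log\Big\{1-\kappa+\kappa\, e^{\sqrt\mu Z-\mu/2+\mu X}\Big\}\, ,
\end{align*}
with $Z$ standard normal and $X$ an independent Bernoulli$(\kappa)$. We use it only as an explicit function, and define the barrier by $\Delta\Psi=\max_{[1,\mu_+(\lambda)+1]}\Psi-\min_{[0,1]}\Psi$.

\begin{lemma}\label{lemma:Barrier}
For $\lambda<1/e$ we have $2N\Delta\Psi=(1+O(\kappa))\,\Gamma(\lambda)L$.
\end{lemma}
\begin{proof}
Let $\ell=e^{\sqrt\mu Z-\mu/2}$ and $\varphi(u)=(1+u)\log(1+u)-u$. By a change of measure, the expectation in $\Psi$ equals $\E\,\varphi(\kappa(\ell-1))$. Since $|\varphi(u)-u^2/2|\le C|u|^3$ for $u\ge-1$, we get, uniformly for bounded $\mu$,
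\begin{align*}
\frac{\Psi(\mu)-\Psi(0)}{\kappa^2}=\frac{\mu^2}{4\lambda}-\frac{e^\mu-1}{2}+O(\kappa)\, .
\end{align*}
The limiting function decreases on $[0,\mu_-]$, increases on $[\mu_-,\mu_+]$, and decreases afterwards. As $e^{\mu_\pm}=\mu_\pm/\lambda$, it increases by $\Gamma(\lambda)/(2\lambda)$ on the middle interval.
\end{proof}

\subsection{Algorithmic interpretation}

The following argument is heuristic and is not used in the proofs. The monomial $Y^H$ has mean $\kappa^{v(H)}$, and in a graph without a community it has variance $L^{m(H)}$. The best linear combination of connected monomials of excess $k$ should therefore have squared signal-to-noise ratio
\begin{align*}
\sum_H\kappa^{2v(H)}L^{-m(H)}\approx L^{-k}\,W_k(\lambda)\, ,
\end{align*}
where $W_k$ is the exponential generating function of connected graphs of excess $k$. To exponential order, $W_k(\lambda)$ equals $k!/\Gamma(\lambda)^k$. By Lemma \ref{lemma:Barrier} the ratio is about
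\begin{align*}
\frac{k!}{(2N\Delta\Psi)^k}\, .
\end{align*}
Adding loops is at first less and less useful. The ratio reaches its minimum $e^{-2N\Delta\Psi}$ at $k=2N\Delta\Psi$, and returns to one at $k=2eN\Delta\Psi$.

This calculation uses the wrong variance. When the community is present, a sum over graphs with $v$ vertices responds to every small fluctuation of the instance. For example, it depends on the size of $S$ roughly as $|S|^v$. For $v$ of order $L$, its second moment then exceeds the square of its mean by a factor $e^{c\kappa L}$, which is exponential in $N$ at fixed $\kappa$. Such a sum is useless in mean square, and we will have to cancel these fluctuations without increasing the size of the graphs.

\section{Rigorous results}\label{sec:Rigorous}

In each statement below, $\lambda\in(0,1/e)$ and $\eta\in(0,1)$ are given. We claim that there are constants $\kappa_0,C_0,C$, depending only on the parameters of the statement, for which the conclusion holds whenever (\ref{eq:Regime}) does. The proofs impose only open conditions on $\lambda$, so the constants are uniform over compact subsets of $(0,1/e)$.

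\subsection{Loops and degree}

Define
\begin{align}
R_*=e\,\Gamma(\lambda)\,L\, ,\qquad D_*=2t\,g\,e^{1-1/g}\,L\, ,\label{eq:Thresholds}
\end{align}
where, in the second formula, $g=t\coth t$ and $t>0$ is the unique solution of
\begin{align}
\lambda=\frac{t}{\sinh t}\,e^{1-g-1/g}\, .\label{eq:tEquation}
\end{align}
By Lemma \ref{lemma:Barrier}, $R_*=(1+O(\kappa))\,2eN\Delta\Psi$.

\begin{theorem}\label{thm:Main}
Assume (\ref{eq:Regime}). Then:
\begin{itemize}
\item[$(a).$] $\mmse\big(\Loop((1-\eta)R_*)\big)\ge1-3\kappa$, while $\mmse\big(\Loop((1+\eta)R_*)\big)\le C\kappa$.
\item[$(b).$] $\mmse\big(\Deg((1-\eta)D_*)\big)\ge1-3\kappa$, while $\mmse\big(\Deg((1+\eta)D_*)\big)\le C\kappa$.
\end{itemize}
\end{theorem}

In fact we prove the lower bound $1-\kappa(x_*+C/L)/(1-\kappa)$, where $x_*=\mu_-(\lambda)/\lambda<e$ is the smallest solution of $x=e^{\lambda x}$. This is the number that limits local algorithms in \cite[Theorem 1.$(a)$]{Mon15}. Here it is the contribution of trees, and all the loops together add only $C/L$ to it.

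\subsection{Running time and treewidth}

\begin{theorem}\label{thm:Algo}
Assume (\ref{eq:Regime}). There is a randomized algorithm that, given the graph and the parameters, performs at most $(1/\kappa)^{(4+\eta)R_*}$ arithmetic operations and outputs a set $\widehat S$ with $\E|\widehat S\triangle S|\le C\kappa\,\E|S|$.
\end{theorem}

A monomial with many loops can still be cheap to sum over, provided that its treewidth is small. The next result shows that, near the threshold, this freedom gains at most a constant factor.

\begin{theorem}\label{thm:Width}
There is an absolute constant $c_1>0$ such that, under (\ref{eq:Regime}), $\mmse(\Tw(w))\ge1-3\kappa$ for all $w\le c_1(1-\mu_-(\lambda))^3L$.
\end{theorem}

To compare these statements, put $\lambda=(1-\eps)/e$. Expanding (\ref{eq:Param}) and (\ref{eq:tEquation}) as $\eps\to0$ gives
\begin{align*}
\frac{R_*}{L}\sim\frac{4\sqrt2\,e}{3}\,\eps^{3/2}\, ,\qquad (1-\mu_-)^3\sim(2\eps)^{3/2}\, ,\qquad \frac{D_*}{L}\sim\sqrt{24\,\eps}\, .
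\end{align*}
A graph with $R$ loops has treewidth at most $R+1$. Hence the critical treewidth is $\Theta(\eps^{3/2})L$, with absolute constants.

\subsection{The estimator}

Both positive parts of Theorem \ref{thm:Main} follow from one construction.

\begin{proposition}\label{propo:Upper}
Let $z\in(0,1/e)$ and $s>0$ satisfy
\begin{align}
y(z)\log(\lambda/z)+\Gamma(z)\log(s/e)>0\, .\label{eq:Super}
\end{align}
Under (\ref{eq:Regime}) there is a polynomial $f$ with $\|f-x_1\|^2\le C\kappa^2$, all of whose monomials have at most $(1+\eta)s\Gamma(z)L$ loops and at most $(1+\eta)s\big(y(z)+\Gamma(z)\big)L$ edges.
\end{proposition}

We build a random graph $H_n$, of size proportional to $n$, whose entropy is nearly maximal among connected graphs of its size and excess. Let $f_n$ be the normalized average of $Y^{H_n}$. In an orthogonal expansion, $f_n$ equals $x_1$ plus fluctuation terms indexed by subgraphs $F$ of $H_n$. Condition (\ref{eq:Super}) controls the terms with $F$ large. The exponential fluctuations come from small $F$.

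The main observation is that the coefficient of each small $F$ is a \emph{rational function} of $n$, and that the harmful terms are those that grow with $n$. We therefore take a signed combination of the $f_n$, over a narrow range of $n$, that extracts the constant term of all these rational functions at once. This extrapolation has exponentially large coefficients, but their rate can be made smaller than the rate at which all other terms decay.

\section{Discussion and related work}\label{sec:Related}

\begin{description}
\item[Polynomial estimators.] The threshold $1/e$ first appeared for hidden cliques \cite{DM15}, and was extended to communities of sublinear size in \cite{HWX18}. The optimality of message passing among polynomials was proved, for spiked matrices, at constant degree in \cite{MW25} and at growing degree in \cite{Li26,FJSW26}. Our lower bounds start from the dual certificate of Sohn and Wein \cite{SW25}, which we reproduce as Lemma \ref{lemma:Dual}. We add sharp counts of the graphs that appear in it, by loops, by edges and by treewidth. Proposition \ref{propo:Upper} shows that this certificate breaks down exactly where estimation becomes possible. Its proof uses only (\ref{eq:Noise}). It therefore applies to the Gaussian planted submatrix model too, and answers the question of \cite{SW25} mentioned in the introduction when $\lambda$ is constant.

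\item[Algorithms below the threshold.] For the related problem of sparse principal component analysis, \cite{DKWB24,HSV20} give algorithms based on enumerating small subsets of the support. In our notation their running time is $\exp(\widetilde O(L))$. One can combine such enumeration with belief propagation. Heuristically, $j$ known vertices of $S$ multiply $\lambda$ by $e^{j/L}$, which suggests time $(1/\kappa)^{\eps L}$ at $\lambda=(1-\eps)/e$. Theorem \ref{thm:Algo} replaces $\eps$ with $O(\eps^{3/2})$. Tradeoffs between polynomial running time and clique size, which correspond to bounded $L$, are studied in \cite{KM26}.

\item[Free energy barriers.] Barriers in overlap-constrained free energies imply lower bounds for Markov chains \cite{GJS21,BWZ23}, and an annealed potential is related to low-degree testing in \cite{BEH22}. Equation (\ref{eq:Headline}) differs in being a two-sided statement with an exact constant. In physics, the idea that a barrier governs the factorial divergence of a loop expansion goes back to Langer and Lipatov \cite{Lan67,Lip77}.

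\item[Techniques.] The decomposition of a graph into a kernel and trees is classical \cite{Wri77}, and the number of connected graphs with given numbers of vertices and edges is known asymptotically \cite{BCM90}. Our graph $H_n$ is a bounded-degree variant of the model of the giant component in \cite{DLP14}. Rational dependence on the size is familiar for random lifts \cite{LP10}, and is combined with polynomial interpolation in \cite{CGTV24} to prove norm bounds. The algorithm uses color coding \cite{AYZ95}, which was applied to signed subgraph counts in \cite{HS17,MWXY24}.
\end{description}

Two questions remain. We do not know whether Eq.~(\ref{eq:Headline}) has an exact counterpart at fixed $\kappa$. We also do not know the best constant in Theorem \ref{thm:Algo}, or the exact critical treewidth.

\appendix

\section{Proof of the lower bounds}

\subsection{The dual certificate}

\begin{lemma}[after \cite{SW25}]\label{lemma:Dual}
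Let $\cH$ be one of our three families. Let $c_\cH(v,k)$ be the number of connected graphs in $\cH$ with vertex set $[v]$ and excess $k$. Then
\begin{align}
\mmse(\cH)\ge1-\frac{\kappa\,\X}{1-\kappa}\, ,\qquad \X=\sum_{k\ge-1}\sum_{v\ge1}\frac{c_\cH(v,k)\,\lambda^{v-1}}{(v-1)!\;L^{k+1}}\, .\label{eq:X}
\end{align}
\end{lemma}
\begin{proof}
Let $F$ range over the connected graphs in $\cH$ that contain vertex $1$, including the single vertex. Put
\begin{align*}
u=\sum_Fu_F\, ,\qquad u_F=\frac{Y^F}{L^{m(F)}}\prod_{i\in V(F)}\frac{\kappa(1-x_i)}{1-\kappa}\, .
\end{align*}
If $x$ vanishes on $V(F)$, then the $Y_{ij}$ with an endpoint in $V(F)$ are, given $x$, independent and centered with variance $L$. Hence, for $H\in\cH$, $\E\{u_FY^H\}$ vanishes unless $F$ is the component of vertex $1$ in $H$. For that $F$ it equals $\E\{x_1Y^H\}$. Thus $\E\{uf\}=\E\{x_1f\}$ for every admissible $f$, and
\begin{align*}
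\|f-x_1\|^2=\kappa-2\E\{uf\}+\|f\|^2\ge\kappa-\|u\|^2\, .
\end{align*}
If $F\ne F'$, then some edge belongs to just one of them, and it is centered on the support of $u_Fu_{F'}$. So the $u_F$ are orthogonal, and $\|u\|^2=\sum_F(\kappa^2/(1-\kappa))^{v(F)}L^{-m(F)}$. Finally, $\kappa^2/(1-\kappa)=\lambda L/N$, and there are at most $N^{v-1}/(v-1)!$ choices of $V(F)$.
\end{proof}

The terms with $k=-1$ in (\ref{eq:X}) sum to at most $\mu_-(\lambda)/\lambda=x_*$. Those with $k=0$ sum to at most $C/L$, because $c_\cH(v,0)\le v^v$ and $\lambda<1/e$. We will show in each case that the terms with $k\ge1$ sum to at most $C/L$. Since $x_*<e<3$, this proves the three lower bounds.

\subsection{Counting connected graphs}

Fix $z\in(0,1/e)$ and abbreviate $\mu=\mu_-(z)$, $y=y(z)$. Define
\begin{align}
Q=\mu\sum_{d\ge3}\frac{y^d}{d!}\, ,\qquad P=\mu\sum_{d\ge3}\frac d2\,\frac{y^d}{d!}\, .\label{eq:PQ}
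\end{align}
From $\mu(e^y-1)=y$ one finds
\begin{align}
P=\frac{(1-\mu)y^2}{2}\, ,\qquad P-Q=\Gamma(z)\, ,\qquad \frac{Q}{1-\mu}+\frac{\mu P}{(1-\mu)^2}=y\, .\label{eq:Identities}
\end{align}

Take a connected graph of excess $k\ge1$, delete leaves repeatedly, and suppress the vertices of degree two. What remains is its \emph{kernel}, a multigraph of minimum degree at least three, with $n\le2k$ vertices and $m=n+k$ edges. The graph is rebuilt by attaching a rooted tree at each kernel vertex and replacing each kernel edge with a \emph{chain}. A chain is a path between two terminals, with a rooted tree at each of its inner vertices (there may be none). The exponential generating functions of rooted trees and of chains are $\mu$ and $1/(1-\mu)$.

\begin{lemma}\label{lemma:Count}
For $k\ge1$, the exponential generating function of connected graphs of excess $k$ satisfies $W_k(z)\le3\,k!/\Gamma(z)^k$.
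\end{lemma}
\begin{proof}
Order the kernel vertices, and the half-edges at each of them. If the degrees are $d_1,\dots,d_n$, this can be done in $n!\prod_id_i!$ ways. The ordered graph is determined by the degrees, a matching of the $2m$ half-edges, $n$ rooted trees and $m$ chains. There are at most $2^mm!$ matchings. The sum of $\prod_i1/d_i!$ over degrees $d_i\ge3$ with total $2m$ is at most $(Q/\mu)^ny^{-2m}$. Therefore
\begin{align*}
W_k(z)\le\sum_{n\ge0}\frac{(n+k)!}{n!}\,\frac{Q^n}{P^{n+k}}=\frac{k!\,P}{(P-Q)^{k+1}}\, .
\end{align*}
We conclude by (\ref{eq:Identities}), since $P\ge3Q/2$.
\end{proof}

\subsection{Lower bounds in Theorem \ref{thm:Main}}

\noindent{\bf Loops.} Choose $z\in(\lambda,1/e)$ with $(1-\eta)\Gamma(\lambda)\le(1-\eta/2)\Gamma(z)$. We have $v\lambda^{v-1}\le Cz^v$ and $k!\le e\sqrt k\,(k/e)^k$. Hence, for $1\le k\le(1-\eta)R_*$, the terms of excess $k$ in (\ref{eq:X}) sum to at most
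\begin{align*}
\frac{C\,W_k(z)}{L^{k+1}}\le\frac{C\sqrt k}{L}\Big(\frac{k}{e\,\Gamma(z)L}\Big)^k\le\frac{C\sqrt k}{L}\,(1-\eta/2)^k\, .
\end{align*}
The sum over $k$ is at most $C/L$.

\vspace{0.2cm}

\noindent{\bf Degree.} We first show that
\begin{align}
\frac{D_*}{L}=\min_{0<z<1/e}\; e\,\Big(\frac z\lambda\Big)^{y(z)/\Gamma(z)}\big(y(z)+\Gamma(z)\big)\, .\label{eq:Variational}
\end{align}
By (\ref{eq:Param}), the logarithm of the function being minimized is $1+\log(z/\lambda)/(g-1)+\log(yg)$. From $\de\mu_\pm=\mu_\pm(1-\mu_\pm)^{-1}\de\log z$ we get $\de\Gamma=-y\,\de\log z$, that is, $\de\log z=-(g-1)\de y/y-\de g$. The derivative of the logarithm with respect to $g$ is therefore
\begin{align*}
\frac{1}{(g-1)^2}\Big[\log\frac\lambda z-1+\frac1g\Big]=\frac{1}{(g-1)^2}\Big[\log\lambda-\log\Big(\frac{t}{\sinh t}\,e^{1-g-1/g}\Big)\Big]\, .
\end{align*}
The bracket increases strictly from $\log(e\lambda)<0$ to $\infty$. So the minimum is attained at the unique solution of (\ref{eq:tEquation}). There $(z/\lambda)^{1/(g-1)}=e^{-1/g}$, which proves (\ref{eq:Variational}).

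Now let $\cH=\Deg((1-\eta)D_*)$. The terms with $k\le R_*/2$ were bounded above. Given $k>R_*/2$ and $v$ with $v+k\le(1-\eta)D_*$, choose $z$ such that $\Gamma(z)/y(z)=k/v$, and put $s=k/(\Gamma(z)L)$. Then $v+k=s(y+\Gamma)L$, and (\ref{eq:Variational}) gives $s/e\le(1-\eta)(z/\lambda)^{v/k}$. By Lemma \ref{lemma:Count}, the $(v,k)$ term of (\ref{eq:X}) is at most
\begin{align*}
\frac{v}{\lambda L}\Big(\frac\lambda z\Big)^v\,\frac{W_k(z)}{L^k}\le C\sqrt k\,\Big(\frac\lambda z\Big)^v\Big(\frac se\Big)^k\le C\sqrt L\,(1-\eta)^{R_*/2}\, .
\end{align*}
There are at most $CL^2$ such terms, so their sum is at most $C/L$. \qed

\subsection{Proof of Theorem \ref{thm:Width}}

We use two results on treewidth.
\begin{itemize}
\item Markov and Shi \cite{MS11}: by repeatedly splitting a vertex into two adjacent vertices that share out its edges, a simple graph $H$ can be turned into a graph of maximum degree at most three, with at most $2m(H)+v(H)$ vertices and with treewidth larger by at most one.
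\item Distel and Wood \cite[Theorem 2]{DW23}: if a graph has treewidth less than $j$ and maximum degree at most $d$, then its vertices can be split into parts of size at most $18jd$, indexed by a tree of maximum degree at most $6d$, so that each edge lies within a part or joins adjacent parts.
\end{itemize}
We claim that, up to isomorphism, connected graphs of excess $k\ge1$ and treewidth at most $w$ have at most $(C_*w)^{k+1}$ different kernels, with $C_*$ an absolute constant. We may assume $w\ge2$, since otherwise there are no such graphs.

Subdivide each edge of the kernel twice. This gives a simple graph of treewidth at most $w$. Splitting vertices then gives a connected graph $K'$ of excess $k$, with $O(k)$ vertices, maximum degree three and treewidth at most $w+1$. Partition $K'$ by the second result, and properly color the edges of the index tree with $18$ colors. We encode the kernel by the following data.
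\begin{enumerate}
\item A spanning tree of $K'$, as a plane tree. For each of its edges we record the color of the edge of the index tree that it crosses, if any. There are $2^{O(k)}$ choices, and they determine which vertices lie in equal or adjacent parts.
\item One endpoint of each of the other $k+1$ edges. As a multiset, these have $2^{O(k)}$ choices.
\item The second endpoint of each of these edges. Each has at most $19\cdot54(w+2)$ choices.
\item The set of edges to be contracted in order to recover the kernel, with $2^{O(k)}$ choices.
\end{enumerate}
This proves the claim. The treewidth is always at most $k+2$, so we may replace $w$ by $\min(w,k+2)$.

The graphs with a given kernel have generating function at most $\mu^n(1-\mu)^{-m}\le(1-\mu)^{-3k}$. Choose $z>\lambda$ with $1-\mu_-(z)=(1-\mu_-(\lambda))/2$, and let $c_1=1/(16C_*)$. Then the terms of excess $k$ in (\ref{eq:X}) sum to at most
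\begin{align*}
C\Big(\frac{8C_*\min(w,k+2)}{(1-\mu_-(\lambda))^3L}\Big)^{k+1}\le\frac{C(k+2)}{L}\,2^{-k}\, .
\end{align*}
The sum over $k$ is at most $C/L$. \qed

\section{Proof of Proposition \ref{propo:Upper}}\label{sec:Upper}

The proposition implies the upper bounds in Theorem \ref{thm:Main}. For part $(a)$, take $z=\lambda$ and $s$ slightly larger than $e$. For part $(b)$, take the minimizer $z$ in (\ref{eq:Variational}) and $s$ slightly larger than $e(z/\lambda)^{y/\Gamma}$.

Throughout this appendix $\mu=\mu_-(z)$, $y=y(z)$ and $\Gamma=\Gamma(z)$. Constants are chosen in the order
\begin{align*}
\gamma\, ;\qquad \Delta,\,q,\,u\, ;\qquad\delta\, ;\qquad\delta'\, ;\qquad\zeta\, ;\qquad\kappa_0\, ;\qquad C_0\, .
\end{align*}
The generic constants $C,c$ may depend on $\lambda,z,s,\gamma,\Delta,q,u$, but not on later choices. We write $c_\delta$ for positive constants that may also depend on $\delta$.

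\subsection{A random monomial}

\noindent{\bf The kernel.} Fix integers $q>\Delta\ge3$ and a number $u\ge1$. For every color $\alpha\in[q]$ and every set $T\subseteq[q]\setminus\{\alpha\}$ of size $d\in\{3,\dots,\Delta\}$, create
\begin{align*}
\nu_d=\big\lceil u\,\mu\, y^d/q^{d+1}\big\rceil
\end{align*}
distinct \emph{types}. Each of them has degree $d$ and one \emph{stub} $\alpha\to\beta$ for every $\beta\in T$. Let $\cT$ be the set of types and $d_\tau$ the degree of $\tau$. By symmetry, each ordered pair $\alpha\ne\beta$ is a stub of the same number $h$ of types.

The kernel has vertex set $\cT\times[n]$. Independently for each $\alpha<\beta$, match the $hn$ stubs $\alpha\to\beta$ to the $hn$ stubs $\beta\to\alpha$ uniformly at random. The result is always a simple graph. Its root is $o=(\tau_0,1)$, for a fixed type $\tau_0$.

\vspace{0.2cm}

\noindent{\bf The decorations.} Consider the rooted trees with at most $\Delta$ vertices, and the chains with at most $\Delta$ non-terminal vertices. Fix one representative of each isomorphism class, where isomorphisms fix the root or each terminal. Give it weight $z^j/|{\rm Aut}|$, where $j$ is its number of vertices, not counting terminals. Let $\Zv$ and $\Ze$ be the total weights of trees and of chains.

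Attach a tree to each kernel vertex other than $o$. Replace each kernel edge, oriented towards the larger color, by a chain. These choices are independent, with probabilities proportional to the weights. The root receives the one-vertex tree. The resulting graph is $H_n$, and we call the trees and chains its \emph{pieces}. It has maximum degree at most $2\Delta$, at most $Cn$ vertices, and
\begin{align*}
k(H_n)=\ok\,n\, ,\quad \ok=\sum_{\tau\in\cT}(d_\tau/2-1)\, ,\qquad\qquad \E\, v(H_n)=\ov\, n+O(1)
\end{align*}
for a constant $\ov$.

\vspace{0.2cm}

\noindent{\bf The parameters.} For any $\gamma>0$ we can choose $\Delta,q,u$ so that
\begin{align}
|\ok/u-\Gamma|\le\gamma\, ,\qquad|\ov/u-y|\le\gamma\, ,\qquad q\,\nu_d\le \Zv\,(h\Ze)^{d/2}\Big(\frac{1+\gamma}{u}\Big)^{d/2-1}\quad(3\le d\le\Delta)\, .\label{eq:Tuning}
\end{align}
To see this, let $u\to\infty$, then $q\to\infty$, then $\Delta\to\infty$. The number of types of degree $d$, divided by $u$, tends to $\mu y^d/d!$. With $P,Q$ as in (\ref{eq:PQ}), it follows that $|\cT|/u\to Q$, $\sum_\tau d_\tau/u\to2P$ and $hq^2/u\to2P$. Moreover $\Zv\to\mu$ and $\Ze\to1/(1-\mu)$. By logarithmic differentiation, the mean sizes of a tree and of a chain tend to $1/(1-\mu)$ and $\mu/(1-\mu)^2$. The first two claims now follow from (\ref{eq:Identities}). For the third, write
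\begin{align*}
\frac{q\,\nu_d\,u^{d/2-1}}{\Zv(h\Ze)^{d/2}}=\Big[\frac{\nu_d\,q^{d+1}}{u\mu y^d}\Big]\Big[\frac{\mu}{\Zv}\Big]\Big[\frac{uy^2}{hq^2\Ze}\Big]^{d/2}\, .
\end{align*}
Each bracket can be made smaller than $(1+\gamma)^{1/7}$, and $2+d/2\le7(d/2-1)$ for $d\ge3$.

We take $\gamma<1$ small in terms of $\eta$, and so small that (\ref{eq:Super}) implies
\begin{align}
\ov\,\log\frac\lambda z+\ok\,\log\frac{s}{e(1+\gamma)}>0\, .\label{eq:Super2}
\end{align}

\subsection{Subgraphs of the random monomial}

Subgraphs need not be induced and may have isolated vertices. The \emph{boundary} $\partial F$ of $F\subseteq H_n$ is the set of vertices of $F$ that are incident to an edge of $H_n$ not in $F$. We put $\chi(F)=v(F)-1-m(F)=-k(F)-1$.

The \emph{closure} $\oF$ of $F$ is the union of the following pieces: the chains that contain an edge or a non-terminal vertex of $F$, and the trees that contain a vertex of $F$ or a terminal of one of those chains. It is the decorated version of a subgraph $K$ of the kernel, and each of its components meets $F$. Call a vertex of $K$ \emph{deficient} if its degree in $K$ is smaller than its degree in the kernel.

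Let $r=|\partial F|$. Pieces are connected, so a piece that meets $F$ without being contained in $F$ contains a vertex of $\partial F$. A piece of $\oF$ that does not meet $F$ is a tree at a terminal of such a chain. It follows that $\oF$ has at most $Cr$ \emph{new} vertices and edges, meaning those not in $F$. Every endpoint of a new edge, and every deficient vertex, is new or lies in $\partial F$.

\begin{lemma}\label{lemma:Geometry}
Let $F\subseteq H_n$ contain $o$. Then $k(F)\ge c\,v(F)-C|\partial F|$. If $\chi(F)\ge0$ and $F\ne\{o\}$, then $|\partial F|\ge2$.
\end{lemma}
\begin{proof}
All but $Cr$ vertices of $K$ have degree at least three in $K$. Hence
\begin{align*}
k(F)\ge k(\oF)-Cr=k(K)-Cr\ge v(K)/2-Cr\ge c\,v(F)-Cr\, .
\end{align*}
Suppose that $k(F)\le-1$ and $r\le1$. A component of $F$ without boundary vertices is a component of $H_n$, and has positive excess. So $F$ is a tree with exactly one boundary vertex, and its other vertices lie outside the $2$-core of $H_n$. But $o$ and all its neighbors lie in the $2$-core. Hence $F=\{o\}$.
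\end{proof}

A \emph{pattern} is a rooted graph $F$ with a set $B\subseteq V(F)$. Let $I_n(F,B)$ be the expected number of injective homomorphisms $\phi:F\to H_n$ that send the root to $o$ and satisfy $\partial\phi(F)=\phi(B)$.

\begin{lemma}\label{lemma:Patterns}
There is an integer $C_1$ such that the following hold for all patterns and all $n\ge2$. Here $v,k,\chi$ refer to $F$, and $r=|B|$.
\begin{itemize}
\item[$(i)$] $I_n(F,B)\le C^v\,n^{\chi}$.
\item[$(ii)$] $I_n(F,B)\le n^C\,C^r\,z^v\,\big(e(1+\gamma)/(un)\big)^{k}$.
\item[$(iii)$] For $n\ge C_1v$, $I_n(F,B)$ is the value at $w=n$ of a rational function $\widetilde I_w(F,B)$, whose denominator divides $w\,[(hw)_{C_1v}]^{q^2}$. For complex $w$ with $|w|\ge2C_1v$, we have $|\widetilde I_w(F,B)|\le C^v|w|^\chi$.
\end{itemize}
\end{lemma}
\begin{proof}
We classify embeddings $\phi$ by their \emph{shape}. This consists of the closure $\oF$, as an extension of $F$ with unnamed new vertices; its kernel vertices and their types; and the identification of each of its pieces with a representative. Only the indices in $[n]$ of the kernel vertices are forgotten. The shape determines the degrees in $H_n$ of the vertices of $F$, and hence the boundary. A shape has no nontrivial automorphism fixing $F$, because each component meets $F$ and the kernel neighbors of a vertex have distinct colors.

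Consider a shape $\sigma$ for which $K$ has $v_\tau$ vertices of type $\tau$, and $m_{\alpha\beta}$ edges between colors $\alpha$ and $\beta$. If $v_\tau>n$ for some $\tau$, it does not occur. Otherwise the expected number of embeddings with this shape is
\begin{align}
p_\sigma\;\frac{\prod_\tau(n)_{v_\tau}}{n\,\prod_{\alpha<\beta}(hn)_{m_{\alpha\beta}}}\, ,\label{eq:Shape}
\end{align}
where $p_\sigma$ is the probability of the prescribed decorations. The factor $1/n$ appears because the index of $o$ is fixed.

We next count shapes. The graph $\oF$ is obtained from $F$ by growing from $B$ a forest that contains all new vertices, and then adding some number $j\le Cr$ of further edges among at most $Cr$ vertices. For a given $j$, the number of possibilities is at most
\begin{align}
C^r\,(Cr)^{2j}/j!\le C^r\,r^j\, .\label{eq:Extensions}
\end{align}
We have $k(K)=k(\oF)=k+j$, so (\ref{eq:Shape}) is a rational function of $n$ of degree $\chi-j$. There are at most $C^r$ choices for the set of deficient vertices. This set determines the pieces. Indeed, repeatedly deleting non-deficient leaves from $\oF$ leaves a subdivision of $K$, in which the vertices of $K$ are those that are deficient or have degree at least three. The types and the identifications can then be chosen in at most $C^v$ ways.

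For $(i)$ and $(ii)$ we may assume $r\le v\le Cn$, since otherwise $I_n=0$. Using $(hn)_m\ge(hn/e)^m$, we bound (\ref{eq:Shape}) by $C^vn^{\chi-j}$. As $\sum_{j\le Cr}(r/n)^j\le C^r$, this gives $(i)$. For $(iii)$, choose $C_1\ge1$ so that all $v_\tau$ and $m_{\alpha\beta}$ are at most $C_1v$, and let $\widetilde I$ be the sum of (\ref{eq:Shape}) over shapes. For $|w|\ge2C_1v$ every linear factor has modulus comparable to $|w|$, and the same summation applies.

For $(ii)$ we must be more careful. Let $\psi(t)=t+(1-t)\log(1-t)$. It is convex and increasing on $[0,1]$, with $\psi(t)\le t$. By Stirling's formula, $(M)_{tM}=M^{tM}e^{-M\psi(t)+O(\log M)}$, uniformly in $t$. Put $t_\tau=v_\tau/n$. Then $m_{\alpha\beta}/(hn)$ is at most the average of $t_\tau$ over the $h$ types with a stub $\alpha\to\beta$. Jensen's inequality, summed over ordered pairs of colors, gives
\begin{align*}
\sum_{\alpha<\beta}h\,\psi\Big(\frac{m_{\alpha\beta}}{hn}\Big)-\sum_\tau\psi(t_\tau)\le\sum_\tau\Big(\frac{d_\tau}2-1\Big)\psi(t_\tau)\le\sum_\tau\Big(\frac{d_\tau}2-1\Big)t_\tau\le\frac{k(K)+Cr}{n}\, .
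\end{align*}
So the fraction in (\ref{eq:Shape}) is at most
\begin{align}
n^C\,C^r\,h^{-m(K)}\,(e/n)^{k(K)}\, .\label{eq:Sharp1}
\end{align}
Now fix $\oF$ and its deficient vertices. For given types, summing $p_\sigma$ over the identifications cancels the factors $|{\rm Aut}|$, and gives at most
\begin{align}
C\,z^{v}\,\Zv^{-v(K)}\,\Ze^{-m(K)}\, .\label{eq:Sharp2}
\end{align}
Once all vertices of $K$ are colored, a non-deficient vertex of degree $d$ has at most $\nu_d$ possible types. By (\ref{eq:Tuning}), the number of ways to choose the types is at most
\begin{align}
C^r\prod_{i\;{\rm not\;deficient}}q\,\nu_{\deg_K(i)}\le C^r\,\Zv^{v(K)}\,(h\Ze)^{m(K)}\Big(\frac{1+\gamma}u\Big)^{k(K)}\, .\label{eq:Sharp3}
\end{align}
The product of (\ref{eq:Sharp1}), (\ref{eq:Sharp2}) and (\ref{eq:Sharp3}) is at most $n^CC^rz^v(e(1+\gamma)/(un))^{k+j}$. Summing over $\oF$ by (\ref{eq:Extensions}), and over the deficient sets, costs a further factor $C^r$.
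\end{proof}

\begin{lemma}\label{lemma:Typical}
We have $\E\,2^{\comp(H_n)}\le n^C$. Further, for every $\delta>0$ there is $\delta'>0$ such that, for large $n$, the following event $\cG$ has probability at least $1-e^{-c_\delta n}$:
\begin{itemize}
\item $|v(H_n)-\ov n|\le\delta n$ and $\comp(H_n)\le\delta n$;
\item every $F\subseteq H_n$ with $v(F)\ge\delta n$ and $|\partial F|\le\delta'n$ misses at most $\delta n$ vertices and at most $\delta n$ edges of $H_n$.
\end{itemize}
\end{lemma}
\begin{proof}
Explore the kernel one component at a time, revealing one edge per step. A step completes a component only if the current stub is matched to the sole other unmatched stub of that component. If $i$ pairs remain in the relevant matching, this has conditional probability at most $1/i$. Each pair of colors and each $i\le hn$ occur in exactly one step. The usual supermartingale argument gives $\E\,2^{\comp(H_n)}\le[\prod_{i\le hn}(1+1/i)]^{q^2}\le n^C$. The first condition in $\cG$ now follows from the inequalities of Hoeffding and Markov.

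For the second, fix $\delta_1>0$. We claim that, for some $\delta_2>0$ and outside an event of exponentially small probability, more than $\delta_2n$ kernel edges leave every set $A$ of kernel vertices such that both $A$ and its complement have size at least $\delta_1n$.

Let $A$ contain $t_\tau n$ vertices of type $\tau$, and let $t_{\alpha\beta}$ be the average of $t_\tau$ over the types with a stub $\alpha\to\beta$. Suppose that at most $\delta_2n$ edges leave $A$. Then $|t_{\alpha\beta}-t_{\beta\alpha}|\le\delta_2$. Also, the partners of the stubs $\alpha\to\beta$ of $A$, which form a uniformly random set of size $t_{\alpha\beta}hn$, differ from a prescribed set in at most $\delta_2n$ elements. Let $\Ent$ be the binary entropy. The expected number of such sets $A$ with a given profile $(t_\tau)$ is at most
\begin{align*}
\exp\Big\{n\sum_\tau\Ent(t_\tau)-\frac{hn}2\sum_{\alpha\ne\beta}\Ent(t_{\alpha\beta})+o(1)\,n\Big\}\le\exp\Big\{-\frac{hn}6\sum_{\alpha\ne\beta}\Ent(t_{\alpha\beta})+o(1)\,n\Big\}\, .
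\end{align*}
Here $o(1)$ vanishes uniformly as $\delta_2\to0$ and $n\to\infty$. We used $h\sum_{\alpha\ne\beta}\Ent(t_{\alpha\beta})\ge3\sum_\tau\Ent(t_\tau)$, which follows from concavity.

Suppose that $t_{\alpha\beta}=t_{\beta\alpha}\in\{0,1\}$ for all pairs. Then $t_\tau=t_{\alpha\beta}$ for every stub $\alpha\to\beta$ of $\tau$. Any two stubs of the same color occur together in a type, so $t_{\alpha\beta}$ depends only on $\alpha$. By symmetry it is constant, and $A$ is empty or everything. Compactness now shows that, for small $\delta_2$, the last sum of entropies is bounded away from zero on the relevant profiles. There are at most $n^C$ profiles, and the claim follows.

Finally, let $F$ be as in the lemma and let $A$ be its set of kernel vertices. All but $C\delta'n$ pieces are contained in $F$ or disjoint from it. Hence at most $C\delta'n$ kernel edges leave $A$, and $|A|\ge(c\delta-C\delta')n$. Take $\delta_1$ small in terms of $\delta$, and then $\delta'$ small. By the claim, $A$ misses fewer than $\delta_1n$ kernel vertices. So $F$ contains all but $C(\delta_1+\delta')n$ pieces.
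\end{proof}

A subgraph $F\subseteq H_n$ is determined by $\partial F$, its edges at the vertices of $\partial F$, and the list of components of $H_n$ that it contains. Therefore, for every $t>0$,
\begin{align}
\E\sum_{F\subseteq H_n}t^{|\partial F|}\le\E\Big\{2^{\comp(H_n)}\,(1+4^\Delta t)^{v(H_n)}\Big\}\le n^C\,e^{Ctn}\, .\label{eq:BoundarySum}
\end{align}

\subsection{Orthogonal expansion}

From now on $n_0=\lceil sL/u\rceil$ and $n_0\le n\le(1+\gamma)n_0$. In particular $n$ is comparable to $L$, and $v(H_n)\le C\kappa^2N$. Place $H_n$ in $[N]$ by a uniformly random injection that sends $o$ to $1$, and call the image $H$. For an event $\cE$ that depends on $H_n$ only, define the polynomial
\begin{align}
f_{n,\cE}=\E_H\big\{\ind_\cE\;\kappa^{-(v(H)-1)}\,Y^H\big\}\, .
\end{align}
We write $f_n$ when $\cE$ is the sure event.

Substitute $Y_{ij}=x_ix_j+\xi_{ij}$ and expand. In each term, every vertex $i\ne1$ that is not covered by a factor $\xi$ contributes $x_i/\kappa$, which we expand as $1+(x_i-\kappa)/\kappa$. This gives
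\begin{align*}
\kappa^{-(v(H)-1)}\,Y^H=\sum_{F\subseteq H,\,1\in F}U_{F,\partial F}\, ,\qquad U_{F,B}=\kappa^{-(v(F)-1)}\prod_{(i,j)\in F}\xi_{ij}\;\prod_{i\in B}\widehat x_i\, ,
\end{align*}
where $\widehat x_i=x_i-\kappa$ if $i\ne1$ is isolated in $F$, and $\widehat x_i=x_i$ otherwise. Isolated vertices always belong to the boundary. The term $F=\{1\}$ equals $x_1$. Averaging over $H$,
\begin{align}
f_n=\sum_{F,B}\frac{I_n(F,B)}{(N-1)_{v(F)-1}}\;U_{F,B}\, ,\label{eq:Expansion}
\end{align}
where $F$ runs over graphs with vertices in $[N]$, rooted at $1$. The coefficient in (\ref{eq:Expansion}) is $\prob(F\subseteq H,\partial F=B)$. For $f_{n,\cE}$ it is the probability of the same event intersected with $\cE$.

Terms with different $F$ are orthogonal. If the edge sets differ, this follows by conditioning on $x$. If they agree, then some isolated vertex $i\ne1$ belongs to only one of the two graphs, and contributes an independent centered factor. Put $\omega=(2^\Delta\kappa)^{1/2}$. By (\ref{eq:Noise}), $\E\{\xi_{ij}^2|x\}\le L\,2^{(x_i+x_j)/2}$. Since degrees are at most $2\Delta$,
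\begin{align*}
\|U_{F,B}\|^2\le\omega^{2|B|}\,(1+\omega^2)^{v}\,\kappa^{-2(v-1)}L^{m}\, ,
\end{align*}
where $v,m,k,\chi$ always refer to $F$. Using $v\le C\kappa^2N$ and $\kappa^2N=(1-\kappa)\lambda L$, we obtain
\begin{align}
\frac{\|U_{F,B}\|^2}{(N-1)_{v-1}}\le\omega^{2|B|}\,\Lambda(F)\, ,\qquad \Lambda(F)=e^{C\kappa v}\,\lambda^{-(v-1)}L^{-\chi}\, .\label{eq:Unorm}
\end{align}

For a set of integers $V$, let $f_{n,\cE}[V]$ be the part of the expansion with $v(F)\in V$. Use orthogonality in $F$ and the triangle inequality in $B$. In the resulting square, drop the event $\cE$ from one of the two factors. This yields
\begin{align}
\big\|f_{n,\cE}[V]\big\|^2\le\E\Big\{\ind_\cE\sum_{\substack{F\subseteq H_n,\;o\in F\\ v(F)\in V}}\omega^{|\partial F|}\,M(F)\Big\}\, ,\qquad M(F)=\Lambda(F)\sum_B\omega^{|B|}I_n(F,B)\, .\label{eq:Basic}
\end{align}
Parts $(i)$ and $(ii)$ of Lemma \ref{lemma:Patterns} give, respectively,
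\begin{align}
M(F)\le C^v\, ,\qquad M(F)\le n^C\,e^{C\omega n}\Big(\frac z\lambda\Big)^v\theta^k\, ,\qquad\mbox{where }\;\theta=\frac{e(1+\gamma)L}{un}\le\frac{e(1+\gamma)}{s}\, .\label{eq:M}
\end{align}
We will also use that the number of graphs on $[v]$ with $m$ edges, divided by $(v-1)!$, is at most
\begin{align}
\frac{v^{2m}}{m!\,(v-1)!}\le C^v\,v^{-\chi}\, .\label{eq:GraphCount}
\end{align}

\subsection{Terms of linear size}

Let $J=\lfloor\zeta n_0\rfloor$, where $\zeta<\delta$ will be chosen below.

\vspace{0.2cm}

\noindent{\bf The range $J<v\le\delta n$.} By Lemma \ref{lemma:Patterns}.$(i)$ and (\ref{eq:GraphCount}), the expected number of $F\subseteq H_n$ containing $o$, with given $v$, $m$ and $r=|\partial F|$, is at most $C^v(n/v)^\chi$. By Lemma \ref{lemma:Geometry} we may assume $\chi\le Cr-cv$. As $1\le n/v\le2/\zeta$, this number is at most $C^v(2/\zeta)^{Cr}(v/n)^{cv}$. We take $\kappa_0$ so small that $\omega(2/\zeta)^C\le1$. Then (\ref{eq:Basic}) is at most $\sum_v(C(v/n)^{c})^v$. If $\delta$ is small, the factor $C^v$ is absorbed by halving $c$. Since $v\log(n/v)$ increases for $v\le n/e$, we conclude that, for every event $\cE$,
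\begin{align}
\big\|f_{n,\cE}[J<v\le\delta n]\big\|^2\le n\,\zeta^{cJ}\, .\label{eq:Medium}
\end{align}

\noindent{\bf The range $v>\delta n$.} Here we take $\cE=\cG$. The graph $H_n$ has at most $C^n$ subgraphs. Those with $|\partial F|>\delta'n$ contribute at most $C^n\omega^{\delta'n}$ to (\ref{eq:Basic}), which is less than $e^{-n}$ if $\kappa_0$ is small. On $\cG$, all the others satisfy $|v-\ov n|\le2\delta n$ and $|k-\ok n|\le\delta n$. By (\ref{eq:Super2}), for small $\delta$ they have $(z/\lambda)^v\theta^k\le e^{-cn}$. By (\ref{eq:M}) and (\ref{eq:BoundarySum}), their total contribution is at most $n^Ce^{C\omega n-cn}$. Hence
\begin{align}
\big\|f_{n,\cG}[v>\delta n]\big\|^2\le e^{-cn}\, .\label{eq:Large}
\end{align}

\noindent{\bf The effect of $\cG$ on small terms.} The graph $H_n$ has at most $(C/\zeta)^J$ subgraphs with at most $J$ vertices. So (\ref{eq:Basic}), (\ref{eq:M}) and Lemma \ref{lemma:Typical} give
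\begin{align}
\big\|f_{n,\cG^c}[v\le J]\big\|^2\le(C/\zeta)^J\,e^{-c_\delta n}\, .\label{eq:Bad}
\end{align}

\subsection{Cancellation of the small terms}

For a rational function $\varphi$, let $\CT(\varphi)$ be the constant term of its Laurent expansion at infinity. It equals the average of $\varphi$ over any circle centered at zero that encloses all the poles. Let
\begin{align*}
\Pi(w)=w\,[(hw)_{C_1J}]^{q^2}\, ,\qquad J'=J+\deg\Pi\le CJ\, .
\end{align*}

\begin{lemma}\label{lemma:Extrapolation}
If $\zeta$ is small, there are real numbers $\rho_n$, indexed by the integers $n\in[n_0,(1+\gamma)n_0]$, with the following properties. First, $\sum_n|\rho_n|\le C^J$. Second, $\sum_n\rho_n\varphi(n)=\CT(\varphi)$ whenever $\Pi\varphi$ is a polynomial of degree at most $J'$.
\end{lemma}
\begin{proof}
For small $\zeta$, the roots of $\Pi$ lie in $[0,n_0/2]$, and the spacing $\lfloor\gamma n_0/J'\rfloor$ is at least $\gamma n_0/(2J')$. Take nodes $n_0<n_1<\dots<n_{J'}$ with this spacing, and let $\ell_i$ be their Lagrange polynomials. Interpolating $\Pi\varphi$ gives $\varphi=\sum_i\varphi(n_i)\Pi(n_i)\,\ell_i/\Pi$. We therefore set $\rho_{n_i}=\Pi(n_i)\,\CT(\ell_i/\Pi)$, and $\rho_n=0$ for other $n$. On the circle $|w|=n_0$ we have $|\Pi(n_i)/\Pi(w)|\le4^{J'}$ and
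\begin{align*}
|\ell_i(w)|\le\frac{(6J'/\gamma)^{J'}}{i!\,(J'-i)!}\le(12e/\gamma)^{J'}\, .
\end{align*}
This proves the bound on $\sum_n|\rho_n|$.
\end{proof}

By Lemma \ref{lemma:Patterns}.$(iii)$, this lemma applies to $\varphi=\widetilde I(F,B)$ for every pattern with $v\le J$. Hence
\begin{align}
\sum_n\rho_n\,f_n[v\le J]=x_1+\sum_{F:\,2\le v\le J}\;\sum_B\frac{\CT(\widetilde I(F,B))}{(N-1)_{v-1}}\;U_{F,B}\, .\label{eq:Cancelled}
\end{align}
If $\chi<0$, then $\widetilde I$ vanishes at infinity and its constant term is zero. If $\chi\ge0$, averaging over the circle $|w|=2C_1v$ gives
\begin{align*}
|\CT(\widetilde I(F,B))|\le C^v\,v^\chi\, .
\end{align*}
The extrapolation has thus replaced the factor $n^\chi$ of Lemma \ref{lemma:Patterns}.$(i)$ by $v^\chi$. Moreover, by Lemma \ref{lemma:Geometry}, every nonzero term of the sum in (\ref{eq:Cancelled}) has $|B|\ge\max(2,cv)$. We now use orthogonality, (\ref{eq:Unorm}) and (\ref{eq:GraphCount}). Since $v\le CL$, for small $\kappa_0$ we get
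\begin{align}
\Big\|\sum_n\rho_n\,f_n[v\le J]-x_1\Big\|^2\le\sum_{v=2}^J\;\sum_{\chi=0}^{v}C^v\,\omega^{2\max(2,cv)}\Big(\frac vL\Big)^\chi\le C\omega^4\le C\kappa^2\, .\label{eq:Small}
\end{align}

\subsection{Conclusion}

Our estimator is $f=\sum_n\rho_nf_{n,\cG}$. We have
\begin{align*}
f_{n,\cG}=f_n[v\le J]-f_{n,\cG^c}[v\le J]+f_{n,\cG}[J<v\le\delta n]+f_{n,\cG}[v>\delta n]\, .
\end{align*}
By (\ref{eq:Medium}), (\ref{eq:Large}), (\ref{eq:Bad}) and (\ref{eq:Small}),
\begin{align}
\|f-x_1\|^2\le C\kappa^2+C^J\Big(n_0\,\zeta^{cJ}+(C/\zeta)^J\,e^{-c_\delta n_0}\Big)\, .\label{eq:Final}
\end{align}
The constants here do not depend on $\zeta$. We can therefore fix $\zeta$ so small that the second term is at most $e^{-J}$ for large $n_0$. Then we fix $\kappa_0$ as required above. Finally, since $L\ge C_0\log(1/\kappa)$, a large $C_0$ ensures that $n_0$ is large and that $e^{-J}\le\kappa^2$.

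On $\cG$, the graph $H_n$ has at most $(\ok+\delta)n$ loops and at most $(\ov+\ok+\delta)n$ edges. By (\ref{eq:Tuning}) and $n\le(1+\gamma)\lceil sL/u\rceil$, these numbers satisfy the bounds of the proposition when $\gamma$ and $\delta$ are small. \qed

\section{Proof of Theorem \ref{thm:Algo}}

We use the construction of Appendix \ref{sec:Upper}, with $z<\lambda$ close to $\lambda$ and $s>e$ close to $e$. We take $\gamma$ small, so that $e(1+\gamma)<s$ and $\ok n\le(1+\eta/8)R_*$ for all $n$ in the range considered.

\vspace{0.2cm}

\noindent{\bf Removing the event $\cG$.} This event is awkward to impose algorithmically, but for the present parameters it is not needed. Indeed $z/\lambda<1$, and $\theta$ is bounded away from zero and one. By Lemma \ref{lemma:Geometry}, every $F$ with $v>\delta n$ satisfies $(z/\lambda)^v\theta^k\le C^{|\partial F|}e^{-c\delta n}$. Then (\ref{eq:Basic}), (\ref{eq:M}) and (\ref{eq:BoundarySum}) give
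\begin{align*}
\big\|f_n[v>\delta n]\big\|^2\le n^C\,e^{C\omega n-c\delta n}\le e^{-c_\delta n}\, .
\end{align*}
Together with (\ref{eq:Medium}) and (\ref{eq:Small}), this shows that (\ref{eq:Final}) holds for $f=\sum_n\rho_nf_n$. So $\|f-x_1\|^2\le C\kappa^2$. The numbers $\rho_n$ are computed by polynomial division. It remains to evaluate $f_n$.

\vspace{0.2cm}

\noindent{\bf Color coding.} Let $v_{\max}\le Cn$ be the largest possible number of vertices of $H_n$. Give each vertex of $[N]$ an independent uniform \emph{tag} in $[v_{\max}]$. A set of $v$ vertices has distinct tags with probability $\pi_v\ge e^{-v_{\max}}$. Define
\begin{align*}
f_n^{\rm tag}=\E_H\big\{\ind(H\mbox{ has distinct tags})\;\pi_{v(H)}^{-1}\;\kappa^{-(v(H)-1)}\,Y^H\big\}\, .
\end{align*}
Its average over the tags is $f_n$. For any tags, its coefficients in the expansion (\ref{eq:Expansion}) are nonnegative and at most $e^{v_{\max}}$ times those of $f_n$. The derivation of (\ref{eq:Basic}), with the first bound in (\ref{eq:M}), then gives $\|f_n^{\rm tag}\|^2\le C^n$. We replace each $f_n$ by the average of $f_n^{\rm tag}$ over $C^n$ independent taggings, with $C$ large enough. The resulting estimator $\widehat f$ satisfies $\|\widehat f-f\|^2\le e^{-n_0}\le\kappa^2$.

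\vspace{0.2cm}

\noindent{\bf Dynamic programming.} To compute $f_n^{\rm tag}$ we enumerate the positions of the kernel vertices. The law of $H_n$ is invariant under permutations of the vertices of a given type that fix $o$. It therefore suffices to enumerate the set of positions together with their types. There are $|\cT|n\le2\ok n$ kernel vertices, and $N/n\le C/\kappa^2$. So the number of cases is at most
\begin{align*}
\Big(\frac{CN}{n}\Big)^{|\cT|n}\le C^L\,\kappa^{-(4+\eta/2)R_*}\, .
\end{align*}
We discard the cases in which two kernel vertices share a tag. In each remaining case we add the pieces one at a time. For a tree, we choose its representative and the positions of its other vertices. For a chain, we take the first unused stub, and choose its partner, the representative, and the positions of the non-terminal vertices. Each step has at most $N^C$ options, and multiplies the weight by the probability of the representative and by the variables $Y_{ij}$ on its edges.

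The state records the set of tags and the set of stubs already used, so there are at most $C^n$ states. Distinct tags guarantee that the embedding is injective. The remaining factors are the probability of the matchings, the probability of the injection, and $\pi_v^{-1}\kappa^{-(v-1)}$. They depend only on the final number $v$ of used tags. Each case thus takes at most $N^CC^L$ operations.

We run this procedure with each vertex $i$ as the root, and put $i$ in $\widehat S$ if the result is at least $1/2$. Then $\E|\widehat S\triangle S|\le4N\|\widehat f-x_1\|^2\le C\kappa^2N$. The total number of operations is at most $N^CC^L\kappa^{-(4+\eta/2)R_*}$. Since $N\le L/\kappa^2$, this is at most $\kappa^{-(4+\eta)R_*}$ when $\kappa_0$ is small and $C_0$ is large. \qed

\end{document}
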